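\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{myexample}[theorem]{Example}
\def\fexample#1#2#3{\begin{myexample}[#2]\label{#1}\rm #3\hspace*{\fill}$\diamondsuit$\end{myexample}}
\def\paradot#1{\par\vspace{1.3ex}\noindent{\bf\boldmath#1.}}
\def\qed{\hspace*{\fill}\rule{1.4ex}{1.4ex}\par\medskip}
\def\R{\mathbb R}
\def\E{{\bf E}}
\def\P{{\rm P}}
\def\e{{\rm e}}
\def\v{\boldsymbol}
\def\a{\alpha}
\def\eps{\epsilon}
\def\LR{{\rm LR}}
\def\Vol{{\rm Vol}}
\def\tr{{\rm tr}\,}
\def\S{{\cal S}}

\begin{document}

\title{\bf Model Consistency of the Loss Rank Principle\\ for Black-Box Regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
The Loss Rank Principle (LoRP) is defined for arbitrary regressors and
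loss functions. The consistency theorem of Hutter and Tran covers only
least squares fits on a fixed number of covariates. We prove that LoRP
also finds the true linear model when the overfitted competitors are
black boxes of unlimited complexity, each with its own loss function,
provided the loss of the true model matches the noise. For quadratic
loss and spherical noise we obtain a finite-sample bound. Given that
the $F$-statistic of the true model exceeds 8, a more flexible
scale-equivariant regressor wins with probability at most $\sqrt{2/F}$.
This includes least squares over any larger cone that is invariant
under the true model. Under Gaussian noise LoRP withstands $o(\sqrt n)$
black boxes and no more. With quadratic loss and any other i.i.d.\ noise
of finite variance, one black box can defeat it. For linear smoothers
such as kNN, moment conditions suffice.
\end{abstract}

\centerline{\bf\small Keywords}
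\begin{quote}\small
Model selection, loss rank principle, model consistency, nonlinear
regression, general loss function, volume of tubes.
\end{quote}

\tableofcontents

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{secIntro}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\paradot{Model selection by loss rank}
Suppose that several regressors have been fitted to the same $n$
observations and one of them has to be chosen. The Loss Rank Principle
\cite{Hut07,HT10} measures, for each regressor, the volume of all
response vectors that it fits at least as well as the observed one. The
regressor with the least volume is chosen. No parameters are counted,
so the rule makes sense for regressors known only through their output.

\paradot{Model consistency}
The theory is much narrower than the principle. Hutter and Tran
\cite[Thm.13]{HT10} prove that LoRP selects the true model with
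probability tending to one when all candidates are least squares fits
on subsets of a fixed set of covariates. Their proof reduces the closed
form of the loss rank to BIC. They suggest that LoRP should be
consistent more generally, by analogy with MDL \cite[Sec.7]{HT10}, and
they propose to use it on classes that mix parametric and
non-parametric regressors. For nonlinear regressors, however, a closed
form is rarely available, and BIC itself can fail (Example \ref{exCone}).

\paradot{Main results}
We keep the true model linear, leave LoRP unchanged, and let the
competitors be general.
\begin{itemize}\itemsep=0ex
\item An overfitted competitor may be any measurable regressor with any
loss, as long as its empirical loss is invariant under a linear model
larger than the true one. If the loss of the true model matches the
noise, LoRP is consistent against polynomially many such competitors.
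Under Gaussian noise their number may be $o(\sqrt n)$
(Theorem \ref{thmMain}).
\item For quadratic loss and spherical noise there is an error bound
that holds for every sample size, true dimension and signal strength
(Theorem \ref{thmFS}). It also covers nonlinear least squares over
cones. The inequality behind it implies \cite[Thm.13]{HT10}.
\item The constant in this bound is asymptotically exact, the order
$\sqrt n$ cannot be improved, and for quadratic loss the matching
condition is necessary (Theorem \ref{thmOpt}).
\item For regressors that are linear in the response, neither
invariance nor matching is needed (Theorem \ref{thmLin}).
\end{itemize}

\paradot{Main idea}
The usual consistency proof bounds how much a larger model can improve
the fit. For a black box no such bound exists, and we do without it.
However a regressor orders the possible residuals, the observed
residual is unlikely to come very early in that order. In addition,
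each superfluous direction multiplies the loss volume by about
$\sqrt n$. An overfitted regressor therefore wins with probability
about $1/\sqrt n$ at most. Our volume bounds hold for all values of the
regularization parameter at once, so minimizing over it costs nothing.

\paradot{Related ideas}
Tran \cite{Tra11} proves consistency of the projective loss rank along
a Lasso path, again for a fixed number of covariates. The paper
\cite{TH10} studies a different, resampling-based loss rank for
classification. The projective loss rank is essentially the local
empirical Bayes criterion for Zellner's $g$-prior, whose consistency in
fixed dimension is shown in \cite{LPM08}. For least squares candidates,
criteria with larger penalties tolerate many more covariates than we do
\cite{CC08}, but they rely on the $\chi^2$ behavior of the fit.

The closest result for general procedures is the consistency of
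cross-validation \cite{Yan07}. It assumes that the procedures converge
at exact rates and that one is asymptotically better. For two
parametric procedures it has to spend almost all data on validation. It
needs no linear truth and no noise model, so neither result contains
the other.

Our rank argument is a relative of the no-hypercompression inequality
and of competitive optimality in coding \cite{Gru07,Cov91}.
Section \ref{secGen} uses the Shtarkov integral \cite{Sht87} and an
auxiliary level as in slice sampling \cite{Nea03}. Volumes of tubes in
nonlinear regression go back to Hotelling \cite{Hot39}; see
\cite{Mou23} for their role in Gaussian coding. The comparison with
spherical caps in Lemma \ref{lemFlex} is the Bishop--Gromov argument
for unions of balls.

\paradot{Contents}
Section \ref{secSetup} fixes notation and defines overfitted black
boxes. Section \ref{secGen} proves consistency for general loss.
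Section \ref{secQuad} derives the finite-sample bound and applies it to
variable selection. Section \ref{secOpt} shows that the conditions are
sharp. Section \ref{secLin} treats y-linear regressors, and
Section \ref{secConc} lists what remains open.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Loss Rank of a Black Box}\label{secSetup}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

This section recalls the regularized loss rank, says what it means for
a black box to contain the true model, and collects three tools.

\paradot{Setup and notation}
The design is fixed and we observe $\v y=\v\mu+\v\eps\in\R^n$. A
regressor $r$ maps a response vector $\v y'$ to fitted values
$r(\v y')$. It comes with a loss function, which may differ between
regressors. We assume that its empirical loss
$\ell_r(\v y'):={\rm Loss}(\v y',r(\v y'))$ is a real-valued Borel
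function. As in \cite[Sec.2]{HT10}, put
\[
 \Vol_r^\a:=\big|\{\v y'\in\R^n:\ell_r(\v y')+\a\|\v y'\|^2\le
 \ell_r(\v y)+\a\|\v y\|^2\}\big|,\qquad
 \Vol_r:=\inf_{\a>0}\Vol_r^\a,
\]
where $|\cdot|$ is Lebesgue measure. LoRP minimizes
$\LR_r:=\log\Vol_r$. The loss rank is unchanged if $\ell_r$ is shifted
by a constant or multiplied by a positive constant.

We write $v_k$ for the volume of the unit ball in $\R^k$, $P_V$ for the
orthogonal projection on a subspace $V$, and $Q_V:=I-P_V$. Until
Section \ref{secLin}, $\v\mu$ lies in a subspace $V_0$ of dimension
$s\ge1$, the true model. The subscript 0 refers to $V_0$ and to its
regressor $r_0$. We say that $r$ {\em wins} if $\LR_r\le\LR_0$. LoRP is
{\em model consistent} if the probability that some candidate
$r\ne r_0$ wins tends to zero. Models and regressors may depend on $n$.
The letter $C$ denotes constants that depend neither on $n$ nor on the
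candidates.

\begin{definition}[overfitted regressor]\label{defOver}
The loss $\ell_r$ is $V$-invariant if $\ell_r(\v y'+\v v)=\ell_r(\v y')$
for all $\v y'\in\R^n$ and $\v v\in V$. The regressor $r$ is overfitted
if this holds for some subspace $V\supsetneq V_0$.
\end{definition}

\fexample{exBB}{black boxes}{
Let the loss be any function of the residuals. Then $r$ is overfitted
as soon as $r(\v y'+\v v)=r(\v y')+\v v$ for all $\v v$ in a subspace
$V\supsetneq V_0$. This holds for least squares and for every
regression-equivariant robust estimator in a model with a superfluous
covariate. It holds for local polynomials and smoothing splines that
reproduce polynomials of higher degree than the true one. It also holds
for $r(\v y')=P_V\v y'+g(Q_V\v y')$ with an arbitrary map $g$, such as a
forest or a neural network trained on the residuals of the larger model.}

\paradot{Three tools}
First, every $\v y'$ with no larger loss and no larger norm than $\v y$
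is counted for every $\a$. Hence
\begin{equation}\label{eqBall}
 \Vol_r\ \ge\ \big|\{\v y':\ell_r(\v y')\le\ell_r(\v y),\
 \|\v y'\|\le\|\v y\|\}\big|.
\end{equation}
Second, for a finite measure $\nu$ and a measurable real function $g$,
the probability integral transform gives
\begin{equation}\label{eqPIT}
 \nu\{z:\ \nu\{z':g(z')\le g(z)\}\le w\}\ \le\ w\qquad(w\ge0).
\end{equation}
Third, we use Whittle's inequalities \cite{Whi60}. For independent
centered $\xi_i$, $q\ge2$, a vector $\v a$ and a matrix $A$,
\begin{equation}\label{eqWhittle}
\begin{aligned}
 \E|\v a^\top\v\xi|^q&\le C_q\|\v a\|^q\max_i\E|\xi_i|^q,\\
 \E|\v\xi^\top A\v\xi-\E\v\xi^\top A\v\xi|^q&\le
 C_q\|A\|_{\rm F}^q\max_i\E|\xi_i|^{2q},
\end{aligned}
\end{equation}
where $\|\cdot\|_{\rm F}$ is the Frobenius norm.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Model Consistency for General Loss}\label{secGen}
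%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

In this section nothing is assumed about the overfitted competitors
beyond Definition \ref{defOver}. We first bound the loss volume of the
true model from above, and then show that a competitor rarely has a
smaller one.

\paradot{Assumptions}
The conditions on the data and on $r_0$ are as follows.
\begin{itemize}\itemsep=0ex
\item[(A)] The dimension $s$ is fixed, and $\lambda:=\|\v\mu\|^2$
satisfies $c_1n\le\lambda\le c_2n$ with constants $c_1,c_2>0$. The
$\eps_i$ are i.i.d.\ from a fixed law with mean 0 and variance 1.
\item[(B)] This law has density $\e^{-h}$, where $h$ is locally
Lipschitz, $|h'(x)|\le C(1+|x|)$ almost everywhere, and
$\E|h'(\eps_1)|^q<\infty$ for some $q>s$ with $q\ge2$. With
$H(\v x):=\sum_ih(x_i)$, the true model has empirical loss
$\ell_0(\v y')=\inf_{\v v\in V_0}H(\v y'-\v v)$.
\end{itemize}
Unit variance is only a choice of scale. Assumption (B) admits
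Gaussian, Laplace and logistic noise, and Student noise with finite
variance. For Gaussian noise $r_0$ is least squares, and for Laplace
noise it is least absolute deviations. In these two cases the noise
level need not be known.

We call a class $\cal U$ of regressors {\em underfitted} if
$\ell_r\le H$ on $\R^n$ for all $r\in\cal U$ and, for some $c>0$,
\[
 \P\Big(\inf_{r\in\cal U}\ell_r(\v y)\ge H(\v\eps)+cn\Big)\to1.
\]
The first condition says that $r$ never fits worse than the zero
function. The second is identifiability. For Gaussian noise and least
squares on a fixed number of subspaces $V$ of bounded dimension, it
holds if $\liminf\|Q_V\v\mu\|^2/n>0$ for each of them.

\paradot{The volume of the true model}
Put $C_0:=1+2c_2$ and
\[
 w(t):=\big|\{\v y':\ell_0(\v y')+\|P_0\v y'\|^2/n\le t+C_0\}\big|.
\]
The function $w$ is nondecreasing. Since $\ell_0(\v y)\le H(\v\eps)$,
the choice $\a=1/n$ gives
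\begin{equation}\label{eqV0}
 \Vol_0\le w(H(\v\eps))\qquad\text{whenever }\|\v y\|^2\le n+2\lambda.
\end{equation}

\begin{lemma}[average volume of the true model]\label{lemW}
Under (A) and (B),
\[
 \int_\R w(t)\e^{-t}dt\le Cn^{s/2},\qquad\text{and hence}\qquad
 w(t)\le Cn^{s/2}\e^t .
\]
\end{lemma}

\paradot{Proof}
By Fubini's theorem and the $V_0$-invariance of $\ell_0$, the integral
equals $\e^{C_0}(\pi n)^{s/2}J$, where
\[
 J:=\int_{V_0^\perp}\sup_{\v v\in V_0}\e^{-H(\v z+\v v)}\,d\v z .
\]
Morrey's inequality \cite[Sec.5.6.2]{Eva10} states that
$\sup|g|^q\le C_{s,q}\int(|g|^q+\|\nabla g\|^q)$ for $q>s$ and locally
Lipschitz $g$ on $\R^s$. Apply it to $g(\v v)=\e^{-H(\v z+\v v)/q}$ and
integrate over $\v z$. This gives
$J\le C(1+\E\|P_0\nabla H(\v\eps)\|^q)$. The coordinates $h'(\eps_i)$
of $\nabla H(\v\eps)$ are i.i.d. They are centered, because $\e^{-h}$
and its derivative are integrable. Applying \eqref{eqWhittle} to the
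$s$ vectors of an orthonormal basis of $V_0$ yields $J\le C$. The last
claim follows from $w(t)\e^{-t}\le\int_t^\infty w(t')\e^{-t'}dt'$.
\qed

\begin{theorem}[Model consistency for black boxes]\label{thmMain}
Assume (A) and (B). Let the candidates be $r_0$, an underfitted class,
and $N$ arbitrary overfitted regressors with arbitrary losses. LoRP is
model consistent in each of the following cases:
\begin{itemize}\itemsep=0ex
\item[(i)] $\E|\eps_1|^p<\infty$ for some $p\ge2$, and
$N=o(n^{p/(2p+2)})$;
\item[(ii)] $h$ is strongly convex, as for Gaussian noise, and
$N=o(\sqrt n)$.
\end{itemize}
In particular, $N=o(n^{1/3})$ is always enough.
\end{theorem}

\paradot{Proof}
Fix $b\ge1$ and let $\Omega$ be the event
\[
 \|\v\eps\|^2\le n+\tfrac14\lambda,\qquad
 n+\tfrac34\lambda\le\|\v y\|^2\le n+2\lambda,\qquad
 \|P_0\v\eps\|\le b .
\]
By the law of large numbers and Chebyshev's inequality,
$\P(\Omega^c)\le s/b^2+o(1)$.

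{\em Overfitted regressors.}
Let $r$ be overfitted. There is a unit vector $\v u\perp V_0$ such that
$\ell_r$ is invariant under $V:=V_0\oplus\R\v u$. Let $Z$ be the ball
of squared radius $n+\lambda/4$ about the origin in $V^\perp$. Rank the
points of $Z$ by their loss:
\[
 \kappa(\v z):=|\{\v z'\in Z:\ell_r(\v z')\le\ell_r(\v z)\}|,
\]
where volume is measured in $V^\perp$. On $\Omega$ we have
$Q_V\v\eps\in Z$ and $\ell_r(\v y)=\ell_r(Q_V\v\eps)$. The set in
\eqref{eqBall} then contains every $\v z'+\v v$ for which $\v z'$ is
counted in $\kappa(Q_V\v\eps)$, $\v v\in V$, and
$\|\v v\|^2\le\lambda/2$. Thus
\[
 \Vol_r\ge\Gamma\,\kappa(Q_V\v\eps),\qquad
 \Gamma:=v_{s+1}(\lambda/2)^{(s+1)/2}.
\]

Let $t:=H(\v\eps)+\xi$, with $\xi$ uniform on $[0,1]$ and independent of
$\v\eps$. The joint density of $(\v\eps,t)$ at $(\v x,t)$ is at most
$\e^{1-t}$, and it vanishes unless $t-1\le H(\v x)\le t$. Let $a>0$.
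Suppose that $\Omega$ occurs, $r$ wins, and $|\v u^\top\v\eps|\le a$.
By \eqref{eqV0}, $\v\eps$ then lies in the set $E_t$ of all $\v x$ with
\begin{gather*}
 Q_V\v x\in Z,\qquad \kappa(Q_V\v x)\le w(t)/\Gamma,\qquad
 \|P_0\v x\|\le b,\\
 |\v u^\top\v x|\le a,\qquad t-1\le H(\v x)\le t .
\end{gather*}
By \eqref{eqPIT}, the admissible values of $Q_V\v x$ have volume at
most $w(t)/\Gamma$. Hence $|E_t|\le 2a\,v_sb^s\,w(t)/\Gamma$, and
Lemma \ref{lemW} gives
\begin{equation}\label{eqOne}
 \P(\Omega,\ r\text{ wins},\ |\v u^\top\v\eps|\le a)
 \ \le\ \int\e^{1-t}|E_t|\,dt\ \le\ Cb^s\,a\,n^{-1/2}.
\end{equation}

In case (i), \eqref{eqWhittle} gives
$\P(|\v u^\top\v\eps|>a)\le Ca^{-p}$. Choosing $a=n^{1/(2p+2)}$ we get
$\P(\Omega,\ r\text{ wins})\le Cb^sn^{-p/(2p+2)}$.

In case (ii), let $h(x)-c_3x^2/2$ be convex, with $c_3>0$. On any line
with direction $\v u$, the function $H$ rises by at least $c_3x^2/2$
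over each interval of length $x$ that leads away from its minimum. So
the part of the line on which $t-1\le H\le t$ has length at most
$2\sqrt{2/c_3}$. We may therefore drop the restriction on
$\v u^\top\v\eps$ in \eqref{eqOne} and put $a=\sqrt{2/c_3}$ on the
right. This gives $\P(\Omega,\ r\text{ wins})\le Cb^sn^{-1/2}$.

In both cases the sum over the $N$ regressors tends to zero.

{\em Underfitted regressors.}
By (B), $|h(x)|\le C(1+x^2)$, so $\bar h:=\E h(\eps_1)$ is finite and
$H(\v\eps)/n\to\bar h$ in probability. Put
\[
 W:=\{\v x:H(\v x)\le n(\bar h+\tfrac c2),\
 \|\v x\|^2\le n+\tfrac34\lambda\}.
\]
On $\Omega$, outside an event of probability $o(1)$, \eqref{eqBall}
gives $\Vol_r\ge|W|$ for all $r\in\cal U$. By dominated convergence we
can fix $\delta>0$ with $\E h((1+\delta)\eps_1)<\bar h+c/2$ and
$(1+\delta)^2<1+3c_1/4$. Let $\eta:=\frac12\log(1+\delta)$. With
probability tending to one, $(1+\delta)\v\eps\in W$ and the density
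$\e^{-H(\v\eps)}$ is at most $\e^{-n(\bar h-\eta)}$. For large $n$ this
forces
\[
 |W|\ \ge\ \tfrac12(1+\delta)^n\e^{n(\bar h-\eta)}
 \ =\ \tfrac12\e^{n(\bar h+\eta)}.
\]
On the other hand, \eqref{eqV0} and Lemma \ref{lemW} give
$\Vol_0\le Cn^{s/2}\e^{H(\v\eps)}=\e^{n\bar h+o_\P(n)}$ on $\Omega$.

Altogether, the probability that some competitor wins is at most
$s/b^2+o(1)$. Let $b\to\infty$.
\qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A Finite-Sample Bound for Quadratic Loss}\label{secQuad}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We now drop (A) and (B) and let $r_0$ be least squares, so that
$\ell_0(\v y')=\|Q_0\v y'\|^2$. A loss is called {\em homogeneous} if
$\ell_r\ge0$ and $\ell_r(c\v y')=c^2\ell_r(\v y')$ for all $c>0$. Every
scale-equivariant regressor with quadratic loss has this property. For
such losses we can find the constant in the error probability. We can
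also let the superfluous direction depend on the data.

\paradot{Flexible regressors}
Let $m:=n-s\ge2$ and let $\v\omega$ be uniform on the unit sphere of
$V_0^\perp$. For a unit vector $\v u\in V_0^\perp$, the variable
$\tau:=1-(\v u^\top\v\omega)^2$ has the
Beta$(\frac{m-1}2,\frac12)$ law. Put
\[
 B(x):=\P(\tau\le x),\qquad G(x):=\P(\ell_r(\v\omega)\le x).
\]
Thus $B$ is the function $G$ of least squares with one extra covariate.

\begin{definition}[flexible regressor]
A regressor is flexible if its loss is homogeneous and $V_0$-invariant, and
\begin{equation}\label{eqFlex}
 G(xx')\ \ge\ \min\{G(x),\tfrac12\}\,B(x')\qquad
 \text{for all }x,x'\ge0 .
\end{equation}
\end{definition}

\begin{lemma}[two kinds of flexible regressors]\label{lemFlex}
The following regressors are flexible:
\begin{itemize}\itemsep=0ex
\item[(i)] every overfitted regressor with homogeneous loss;
\item[(ii)] least squares over any closed cone
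${\cal C}\supsetneq V_0$ with ${\cal C}+V_0={\cal C}$, convex or not.
\end{itemize}
\end{lemma}

\paradot{Proof}
We first show that
\begin{equation}\label{eqB}
 B(xx')\ge B(x)B(x')\qquad(x,x'\ge0).
\end{equation}
This is clear unless $0<x<1$. In that case the law of $\tau/x$ given
$\tau\le x$ has density proportional to $z^{(m-3)/2}(1-xz)^{-1/2}$ on
$(0,1)$. Its ratio to the density of $\tau$ is proportional to
$\sqrt{(1-z)/(1-xz)}$, which decreases in $z$. So this law is
stochastically smaller than that of $\tau$, which is \eqref{eqB}.

(i) Let $\ell_r$ be invariant under $V=V_0\oplus\R\v u$. Then
$\ell_r(\v\omega)=\tau L$, where $L$ is the loss at the direction of
$Q_V\v\omega$ and is independent of $\tau$. Condition on $L$ and use
\eqref{eqB} with $x/L$ in place of $x$; the case $L=0$ is trivial. This
gives $G(xx')\ge G(x)B(x')$.

(ii) Let $\cal K$ be the set of unit vectors in
${\cal C}\cap V_0^\perp$. It is compact and nonempty, and
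$\ell_r(\v\omega)=1-(\max_{\v u\in\cal K}\v u^\top\v\omega)_+^2$. For
$0<x<1$, $G(x)$ is therefore the measure of the union of the caps of
angular radius $\arcsin\sqrt x$ centered in $\cal K$. A single cap has
measure $B(x)/2$.

We claim that $G/B$ is nonincreasing on $(0,1)$. Suppose first that
$\cal K$ is finite, and cut the sphere into the Voronoi cells of its
points. The cell of $\v u$ is geodesically star-shaped about $\v u$.
Hence, among the points at angle $\phi$ from $\v u$, the fraction that
lies in the cell is nonincreasing in $\phi$. By averaging, the same is
true of the fraction of the cap of radius $\phi$. The sum of these
fractions over $\v u$ is $2G/B$. For general $\cal K$, take increasing
finite subsets with dense union. This proves the claim for open caps,
and letting the radius decrease proves it for closed caps.

For $0<x,x'<1$, the claim and \eqref{eqB} give
$G(xx')\ge G(x)B(xx')/B(x)\ge G(x)B(x')$. For $x\ge1>x'$ we have
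$G(xx')\ge G(x')\ge B(x')/2$. The remaining cases are trivial.
\qed

\fexample{exCone}{nonlinear least squares}{
Part (ii) covers the true model enlarged by the best $k$ of any number
of further covariates. It covers the addition of any number of
sinusoids, jumps or neurons whose frequencies, locations or weights are
fitted. It also covers isotonic regression when $V_0$ consists of the
constants, and convex regression when $V_0$ consists of the affine
functions.

Counting parameters cannot work in this generality. Let
$\theta\mapsto\v u_\theta$ be a smooth curve through an $\eta$-net of
the unit sphere of $V_0^\perp$. The model $V_0+\{\beta\v u_\theta\}$ has
two extra parameters, yet it multiplies the residual sum of squares by
at most $\eta^2$. For small $\eta$, BIC selects it with probability
one. So does any criterion that adds to $n\log{\rm RSS}$ a finite
penalty depending only on $n$ and the number of parameters.}

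\paradot{Comparison with an ellipsoid}
For $1\le k<n$ and $U,T>0$ define
\[
 \Phi_k(U,T):=v_n\Big(\frac{nU}k\Big)^{k/2}
 \Big(\frac{nT}{n-k}\Big)^{(n-k)/2}.
\]
Let $V'$ have dimension $k$, let $t\ge0$ and $\a>0$, and put
$L:=\a U+(t+\a)T$. Then
\begin{equation}\label{eqEll}
 \big|\{\v y':t\|Q_{V'}\v y'\|^2+\a\|\v y'\|^2\le L\}\big|
 =\frac{v_nL^{n/2}}{\a^{k/2}(t+\a)^{(n-k)/2}}\ \ge\ \Phi_k(U,T).
\end{equation}
The inequality is that of the arithmetic and geometric means of
$\a U/k$ and $(t+\a)T/(n-k)$, with weights $k/n$ and $1-k/n$. Equality
holds when these two numbers agree.

\begin{lemma}[volume comparison]\label{lemVol}
Let $\ell_r$ be homogeneous and $V$-invariant, with $k=\dim V$. Suppose
that $U_V:=\|P_V\v y\|^2$ and $T_V:=\|Q_V\v y\|^2$ are positive. Let
$\v\omega$ be uniform on the unit sphere of $V^\perp$, and put
\[
 t:=\ell_r(\v y)/T_V,\qquad
 \psi:=\min\{\P_{\v\omega}(\ell_r(\v\omega)\le t),\tfrac12\}.
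\]
Then $\Vol_r\ge\psi\,\Phi_k(U_V,T_V)$. If $V=V_0$ and $r$ is flexible,
then $\Vol_r\ge\psi\,\Phi_{s+1}(U_V,T_V)$.
\end{lemma}

\paradot{Proof}
Take $V'=V$ for the first claim. For the second take
$V'=V_0\oplus\R\v u$ with any unit vector $\v u\perp V_0$. Put
$\tilde\ell(\v y'):=t\|Q_{V'}\v y'\|^2$. For every real $x$,
\begin{equation}\label{eqDom}
 \P_{\v\omega}(\ell_r(\v\omega)\le x)\ \ge\
 \psi\,\P_{\v\omega}(\tilde\ell(\v\omega)\le x).
\end{equation}
This is immediate if $V'=V$ or $t=0$, since then
$\tilde\ell(\v\omega)=t$. Otherwise $\tilde\ell(\v\omega)=t\tau$, and
for $x\ge0$ it is \eqref{eqFlex} at the pair $(t,x/t)$.

Fix $\a$. The regularized loss of $\v y$ is $L=\a U_V+(t+\a)T_V$. Write
$\v y'=\v v+R\v\omega$ with $\v v\in V$ and $R>0$. The condition
$\ell_r(\v y')+\a\|\v y'\|^2\le L$ reads
$\ell_r(\v\omega)\le(L-\a\|\v v\|^2)/R^2-\a$, and likewise for
$\tilde\ell$. Integrating \eqref{eqDom} over $\v v$ and $R$ shows that
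$\Vol_r^\a$ is at least $\psi$ times the volume in \eqref{eqEll}.
\qed

\paradot{The error probability}
From now on let $U:=\|P_0\v y\|^2$ and $T:=\|Q_0\v y\|^2>0$, and let
\[
 F:=\frac{U/s}{T/m}
\]
be the $F$-statistic of the true model. If $F>1$, equality in
\eqref{eqEll} with $t=1$ and $k=s$ is reached at $\a=1/(F-1)$. Hence
\begin{equation}\label{eqTrue}
 \Vol_0=\Phi_s(U,T)=v_n(nT/m)^{n/2}F^{s/2},
\end{equation}
which is the projective loss rank of \cite[Sec.3]{HT10}. Direct
substitution gives
\begin{equation}\label{eqGamma}
 \frac{\Phi_s(U,T)}{\Phi_{s+1}(U,T)}=\frac\gamma{\sqrt F},\qquad
 \gamma^2:=\Big(1+\frac1s\Big)^{s+1}\Big(1-\frac1m\Big)^{m-1}.
\end{equation}
The first factor of $\gamma^2$ lies in $(\e,4]$ and the second in
$(1/\e,\frac12]$, so $1<\gamma\le\sqrt2$. We call the noise
{\em spherical} if its law is invariant under orthogonal maps and
$\P(\v\eps=\v0)=0$. No moments are required.

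\begin{theorem}[Finite-sample model identification]\label{thmFS}
Let $1\le s\le n-2$. On the event $F>8$ the following holds.
\begin{itemize}\itemsep=0ex
\item[(i)] For every flexible $r$, whatever the noise,
\[
 \Vol_r/\Vol_0\ \ge\ \min\{G(\ell_r(\v y)/T),\tfrac12\}\,\sqrt F/\gamma .
\]
\item[(ii)] For every flexible $r$ and spherical noise,
\[
 \P(r\text{ wins}\mid F)\ \le\ \gamma/\sqrt F\ \le\ \sqrt{2/F}.
\]
\item[(iii)] A regressor with $\ell_r(\v y')\le\|\v y'\|^2$ for all
$\v y'$ does not win if $\ell_r(\v y)>\frac nmTF^{s/n}$.
\end{itemize}
\end{theorem}

\paradot{Proof}
Part (i) combines Lemma \ref{lemVol}, \eqref{eqTrue} and
\eqref{eqGamma}. For (ii), note that $\gamma/\sqrt F<\frac12$. So $r$
can win only if $G(\ell_r(\v\omega))\le\gamma/\sqrt F$, where now
$\v\omega=Q_0\v\eps/\sqrt T$. The noise is invariant under the
orthogonal maps that fix $V_0$ pointwise. Hence $\v\omega$ is uniform
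and independent of $(U,T)$, and \eqref{eqPIT} applies. In (iii), the
set in \eqref{eqBall} contains the ball of squared radius
$\ell_r(\v y)$, whose volume exceeds \eqref{eqTrue}.
\qed

\paradot{The theorem of Hutter and Tran}
Parts (i) and (iii) are deterministic, and they imply
\cite[Thm.13]{HT10}. In the setting of Assumption (A') of that paper,
the noise is only uncorrelated, the number of covariates is fixed, and
$T$ and $F$ are of order $n$. Consider least squares with $j\ge1$
superfluous covariates. Then $1-\ell_r(\v y)/T=O_\P(1/n)$, while
$m(1-\ell_r(\v\omega))$ tends in law to $\chi_j^2$ for uniform
$\v\omega$. So $1/G(\ell_r(\v y)/T)=O_\P(1)$, and (i) excludes this
model. A model whose limiting residual variance exceeds that of the
true model is excluded by (iii).

\paradot{Variable selection with growing dimension}
Take $d\le n/2$ linearly independent covariates. A subset $\S$ spans
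$V_\S$, and the true subset $\S_0$ has $s$ elements. A union bound over
all subsets using (ii) would be wasteful, because each further
covariate enlarges the volume again. Let $\v\eps\sim N(\v0,\sigma^2I)$
and $F_0:=\|\v\mu\|^2/(s\sigma^2)$. If $m\to\infty$ and
$F_0\to\infty$, then $F/F_0\to1$ in probability.

\begin{corollary}[Variable selection with black-box fits]\label{corVS}
Let each $\S\supsetneq\S_0$ be fitted by an arbitrary regressor with
homogeneous $V_\S$-invariant loss. If $n\to\infty$, $F_0\to\infty$ and
\[
 (d-s)^2\log F_0=o(F_0),
\]
then with probability tending to one none of them wins. Suppose in
addition that $s\log F_0=O(n)$, that the losses of the subsets
$\S\not\supseteq\S_0$ lie between $\|Q_{V_\S}\v y'\|^2$ and
$\|\v y'\|^2$, and that
\[
 \min_{\S\not\supseteq\S_0}
 \frac{\|Q_{V_\S}\v\mu\|^2}{\sigma^2(d+s\log F_0)}\to\infty .
\]
Then LoRP is model consistent over all $2^d$ subsets.
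\end{corollary}

\paradot{Proof}
Condition on $F>8$. By Lemma \ref{lemFlex}(i) and
Theorem \ref{thmFS}(ii), the supersets with one extra covariate
contribute at most $(d-s)\sqrt{2/F}$.

Now let $\S\supset\S_0$ have $k=s+j$ elements, with $j\ge2$. Put
$Y:=(T_{V_\S}/T)^{(n-k)/2}$. Since $U_{V_\S}\ge U$, Lemma \ref{lemVol}
gives $\Vol_\S\ge\psi Y\Phi_k(U,T)$. The derivative of
$x\log x+(n-x)\log(n-x)$ is $\log\frac x{n-x}$, which is increasing. Hence
\[
 \frac{\Phi_s(U,T)}{\Phi_k(U,T)}\le
 \Big(\frac k{n-k}\cdot\frac m{sF}\Big)^{j/2}
 \le\Big(\frac{3j}F\Big)^{j/2}=:\theta ,
\]
and $\S$ wins only if $\psi Y\le\theta$. The variables $\psi$, $Y$ and
$F$ are independent. Let $\eta:=1/\log F$. By \eqref{eqPIT},
$\P(\psi\le x)\le\min\{1,2x\}\le2x^{1-\eta}$.

The ratio $T_{V_\S}/T$ is Beta$(\frac{n-k}2,\frac j2)$. So $-\log Y$
has density proportional to $\e^{-x}(1-\e^{-2x/(n-k)})^{j/2-1}$. Its
ratio to the Gamma$(j/2)$ density is nonincreasing. Therefore $-\log Y$
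is stochastically smaller than that law, and
$\E Y^{\eta-1}\le\eta^{-j/2}$. It follows that
\[
 \P(\S\text{ wins}\mid F)\le2\theta^{1-\eta}\eta^{-j/2}
 \le2\Big(\frac{3\e j\log F}F\Big)^{j/2}.
\]
There are at most $(\e(d-s)/j)^j$ such subsets. The total over $j\ge2$
is at most $2\sum_{j\ge2}(3\e^3(d-s)^2F^{-1}\log F)^{j/2}$, which tends
to zero in probability.

Finally, let $\zeta$ be the norm of the projection of $\v\eps$ on the
span of all covariates, so that $\zeta^2=O_\P(\sigma^2d)$. For every $\S$,
\[
 \|Q_{V_\S}\v y\|^2-T\ \ge\ (\|Q_{V_\S}\v\mu\|-\zeta)_+^2-\zeta^2 .
\]
Also $\frac nmTF^{s/n}-T=O_\P(\sigma^2s\log F_0)$. So
Theorem \ref{thmFS}(iii) excludes all $\S\not\supseteq\S_0$ at once.
\qed

For fixed $s$ and $\|\v\mu\|^2/\sigma^2$ of order $n$, the corollary
allows $d=o(\sqrt{n/\log n})$ covariates.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Sharpness of the Conditions}\label{secOpt}
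%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Theorem \ref{thmMain} limits the number of competitors and asks the
loss of the true model to match the noise. One construction shows that
both restrictions are needed. The true model is still fitted by least
squares.

\paradot{Switching regressors}
Let $V=V_0\oplus\R\v u$ and $K\ge2$. Let $A$ be a Borel subset of the
unit sphere of $V^\perp$, of normalized measure $\delta$. Define
$r(\v y'):=P_V\v y'$ if the direction of $Q_V\v y'$ lies in $A$, and
$r(\v y'):=\v y'-KQ_V\v y'$ otherwise. Under quadratic loss this
regressor is overfitted and has homogeneous loss, so it is flexible.

Suppose that $F>8$ and that the direction of $Q_V\v y$ lies in $A$.
Choose $\a$ to give equality in \eqref{eqEll} for $t=1$ and $k=s+1$.
This means $\frac{1+\a}\a=F\frac{s(m-1)}{(s+1)m}>2$, so $0<\a<1$. The
regularized loss of $\v y$ is at most $L=\a U+(1+\a)T$. At level $L$,
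the vectors $\v y'$ with direction in $A$ contribute volume
$\delta\,\Phi_{s+1}(U,T)$. The others contribute at most
$(\frac{1+\a}{K^2+\a})^{(m-1)/2}\Phi_{s+1}(U,T)$. Hence
\begin{equation}\label{eqSwitch}
 \Vol_r/\Vol_0\ \le\ (\delta+2/K)\sqrt F/\gamma .
\end{equation}

\begin{theorem}[Limits of model consistency]\label{thmOpt}\
\begin{itemize}\itemsep=0ex
\item[(i)] Let the noise be Gaussian, $m\to\infty$, $F_0\to\infty$, and
$N\gamma/\sqrt{F_0}\to c\in[0,\infty]$. The supremum, over all classes
of $N$ flexible regressors, of the probability that one of them wins
tends to $\min\{c,1\}$. This limit is attained by overfitted regressors.
\item[(ii)] Assume (A). LoRP is model consistent on $\{r_0,r\}$ for
every sequence of overfitted regressors $r$ if and only if the noise is
Gaussian.
\end{itemize}
\end{theorem}

\paradot{Proof}
(i) The upper bound follows from Theorem \ref{thmFS}(ii) and
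$F/F_0\to1$. For the lower bound fix $0<\eta<1$. Take $N$ switching
regressors with the same $V$ and with disjoint sets $A_i$, each of
measure $\delta=\min\{1/N,(1-\eta)\gamma/\sqrt{F_0}\}$. Choose $K$ so
large that $2/K\le\eta\gamma/(2\sqrt{F_0})$. The direction of
$Q_V\v y$ is uniform, so it lies in some $A_i$ with probability
$N\delta$. By \eqref{eqSwitch}, the corresponding regressor then has
strictly smaller volume than $r_0$ whenever $8<F<F_0/(1-\eta/2)^2$.
This event has probability tending to one. Let $\eta\to0$.

(ii) Sufficiency is Theorem \ref{thmMain}. Suppose the noise is not
Gaussian, and let $g\sim N(0,1)$. There is a bounded 1-Lipschitz
function $\phi$ with $2\eta:=|\E\phi(\eps_1)-\E\phi(g)|>0$. The function
$\phi_n(\v x):=\frac1n\sum_i\phi(\sqrt nx_i)$ is 1-Lipschitz on $\R^n$.
Let $\v\omega$ be the direction of $Q_V\v\eps$. Since
$\|P_V\v\eps\|=O_\P(1)$ and $\|\v\eps\|^2/n\to1$, we have
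$\|\v\omega-\v\eps/\sqrt n\|\to0$ in probability. Thus
$\phi_n(\v\omega)\to\E\phi(\eps_1)$ in probability.

The same argument for Gaussian noise shows that the median of $\phi_n$
on the unit sphere of $V^\perp$ tends to $\E\phi(g)$. Let $A$ be the
part of this sphere where $|\phi_n-\E\phi(g)|>\eta$. Then
$\P(\v\omega\in A)\to1$. By L\'evy's inequality \cite{Led01}, a
1-Lipschitz function on the unit sphere of $\R^k$ differs from its
median by more than $x$ on a set of measure at most
$2\e^{-(k-2)x^2/2}$. So the measure $\delta$ of $A$ is exponentially
small in $n$. Take $K=n$. As $F$ is of order $n$ in probability,
\eqref{eqSwitch} shows that $r$ is selected with probability tending
to one.
\qed

Under (A), $F_0$ is of order $n$. So for Gaussian noise the condition
$N=o(\sqrt n)$ of Theorem \ref{thmMain}(ii) is necessary as well as
sufficient.

The construction also applies to Corollary \ref{corVS}. Give each
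subset $\S_0\cup\{i\}$ a switching regressor, and let these switch on
disjoint sets of directions of the residual of the full model. The
proof of (i) then shows that $(d-s)^2=o(F_0)$ is necessary. The
condition on $d$ in the corollary is thus sharp up to the logarithm.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Model Consistency for y-Linear Regressors}\label{secLin}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Nearest neighbor and kernel regressors usually do not reproduce the
true model exactly, so they are not overfitted in our sense. They are,
however, y-linear: $r(\v y)=M\v y$ for a matrix $M$. For such
regressors with quadratic loss, moment conditions replace the matching
condition, and $\v\mu$ need not lie in any linear model.

\paradot{A deterministic index}
Let $S:=(I-M)^\top(I-M)$. We assume the following, with constants
$q\ge2$ and $K\ge1$.
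\begin{itemize}
\item[(C)] The $\eps_i$ are independent with mean 0, variance 1 and
$\E|\eps_i|^{2q}\le K$. Further, $\|\v\mu\|^2\le Kn$, and every
candidate satisfies $0<\|S\|\le K\,\tr S/n$ in operator norm.
\end{itemize}
The last condition keeps $M$ away from interpolation. We do not require
$M$ to be symmetric. By \cite[Sec.3]{HT10},
\[
 2\log\Vol_M^\a=n\log\big(\v y^\top(S+\a I)\v y\big)
 -\log\det(S+\a I)+2\log v_n .
\]
Let ${\cal A}:=\{bS+cI:b,c>0\}$. Minimizing over the scale of $A$ shows
that $2\LR_M$ and $\inf_{A\in\cal A}(\v y^\top A\v y-\log\det A)$ differ
by a function of $n$ alone. This is the likelihood form of the loss
rank; compare \cite[Sec.6]{HT10}. Put
\begin{align*}
 D(A)&:=\v\mu^\top A\v\mu+\tr(A-I)-\log\det A,\\
 X(A)&:=2\v\mu^\top A\v\eps+\v\eps^\top(A-I)\v\eps-\tr(A-I).
\end{align*}
Then $\v y^\top A\v y-\log\det A=\|\v\eps\|^2+D(A)+X(A)$. So LoRP
minimizes $\Lambda_M:=\inf_{\cal A}(D+X)$. Its deterministic
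counterpart is $D_M:=\inf_{\cal A}D\ge0$.

\begin{theorem}[Model consistency for y-linear regression]\label{thmLin}
Under (C), for $0<\eta<\frac12$ and $D_M>0$,
\[
 \P(|\Lambda_M-D_M|>\eta D_M)\ \le\ C(\eta^2D_M)^{-q/2},
\]
where $C$ depends only on $K$ and $q$. Consequently, LoRP selects $M_0$
with probability tending to one if $\sum_MD_M^{-q/2}\to0$ and
$D_M\ge(1+\delta)D_{M_0}$ for a fixed $\delta>0$ and all other
candidates $M$.
\end{theorem}

\paradot{Proof}
The function $D$ is convex and $X$ is affine. Let
${\cal A}':=\{A\in{\cal A}:D(A)\le2D_M\}$. Letting $A\to I$ shows that
$D_M\le Kn$. From $a-1-\log a\ge a/2-1$ we get $\tr A\le Cn$ on
${\cal A}'$, and then $\|A\|\le K\,\tr A/n\le C$. On bounded subsets of
$(0,\infty)$ we have $(a-1)^2\le C(a-1-\log a)$. Hence
\begin{equation}\label{eqVar}
 \|A\v\mu\|^2+\|A-I\|_{\rm F}^2\ \le\ C\,D(A)\qquad(A\in{\cal A}').
\end{equation}
By \eqref{eqWhittle}, $\E|X(A)|^q\le CD_M^{q/2}$ on the closure of
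${\cal A}'$.

This closure is compact, convex and of dimension at most two. Inscribe
in it a simplex of the same dimension and of maximal volume. By
maximality, every point of ${\cal A}'$ has barycentric coordinates in
$[-1,1]$. So $\sup_{{\cal A}'}|X|$ is at most the sum of $|X|$ over at
most three vertices. By Markov's inequality,
$\sup_{{\cal A}'}|X|\le\eta D_M$ outside an event of probability
$C(\eta^2D_M)^{-q/2}$.

When this bound holds, the infimum of $D+X$ over ${\cal A}'$ is within
$\eta D_M$ of $D_M$. Choose $A_0\in{\cal A}'$ at which
$D+X<\frac32D_M$. The segment from $A_0$ to any
$A\in{\cal A}\setminus{\cal A}'$ contains a point with $D=2D_M$, and
there $D+X>\frac32D_M$. By convexity, $D+X>\frac32D_M$ at $A$ too. So
the infimum over ${\cal A}'$ is $\Lambda_M$.

For the last claim, choose $\eta$ with $1+\eta<(1-\eta)(1+\delta)$ and
sum over $M$.
\qed

\fexample{exHybrid}{linear models together with kNN}{
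Assume (A) and (C). Take a fixed number of projections of fixed ranks,
one of them $M_0=P_0$. For a projection of rank $j$ whose range
contains $\v\mu$, direct minimization gives
$D_M=j\log(1+\lambda/j)\sim j\log n$. We assume $j>s$ for all such
projections other than $M_0$. For the remaining ones we assume that
$\|(I-M)\v\mu\|^2$ is of order $n$. Then
$D_M\ge(n-j)\log(1+\|(I-M)\v\mu\|^2/(n-j))$ is of order $n$ too.

Add the kNN regressors on the circular grid of \cite[Sec.10]{HT10}, for
all odd $k$ with $3\le k\le n^{1-\beta}$, where $0<\beta<1$. Here $M$ is
symmetric, $\|M\|\le1$, and $\tr M=\tr M^2=n/k$. So the eigenvalues
$x_i\ge0$ of $I-M$ have mean and mean square $\rho:=1-1/k$, and
\[
 \|S-\rho I\|_{\rm F}^2=\sum_i(x_i^2-\rho)^2
 \ge\rho\sum_i(x_i-\sqrt\rho)^2\ge\rho^2n/k .
\]
Let $A=bS+cI\in{\cal A}'$. From $\v\mu^\top A\v\mu\ge c\lambda$ and
\eqref{eqVar},
\[
 C\,D(A)\ \ge\ cn+b^2\rho^2n/k+n(b\rho+c-1)^2 .
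\]
Either $c\ge\frac14$, or $b\ge\frac12$, or $b\rho+c\le\frac34$. In each
case $D(A)\ge n/(Ck)$, so $D_M\ge n^\beta/C$. If $q\ge2/\beta$,
Theorem \ref{thmLin} shows that LoRP selects the true model from this
hybrid class with probability tending to one.}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion and Outlook}\label{secConc}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The consistency of LoRP does not depend on its resemblance to BIC. With
a matching loss, a true linear model is protected against overfitted
regressors of any complexity. For Gaussian noise we found exactly how
many such competitors can be tolerated. We close with three matters
that this paper does not settle.

\paradot{Nonlinear true models}
Sections \ref{secGen} and \ref{secQuad} use invariance under the true
model to remove $\v\mu$ from the loss of the competitor. When the true
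model is curved, a substitute for this invariance is needed.

\paradot{Unknown noise}
LoRP is stated without a noise model, but by Theorem \ref{thmOpt}(ii)
the quadratic loss acts as one when the competitors are unrestricted.
For y-linear competitors it does not. It would be useful to know where
between these two classes the change occurs.

\paradot{Estimation and computation}
Our results concern model identification. They do not extend the
efficiency theorem \cite[Thm.14]{HT10}, and they give no algorithm for
the loss volume of a nonlinear regressor.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section*{Appendix: List of Abbreviations and Notations}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

LoRP = Loss Rank Principle.\\
BIC, MDL = Bayesian information criterion, minimum description length.\\
kNN = $k$ nearest neighbors.\\
$V_0$, $s$, $r_0$ = true model, its dimension, its regressor; $m=n-s$.\\
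$P_V$, $Q_V$ = projections on $V$ and on $V^\perp$.\\
$\ell_r$, $\Vol_r$, $\LR_r$ = empirical loss, loss volume and log loss volume of $r$.\\
$N$ = number of overfitted or flexible competitors.\\
$h$, $H$ = negative log-density of one error and of the error vector.\\
$\lambda=\|\v\mu\|^2$ = signal energy.\\
$U$, $T$ = fitted and residual sum of squares of the true model.\\
$F$, $F_0$ = its $F$-statistic and $\|\v\mu\|^2/(s\sigma^2)$.\\
$G$, $B$ = distribution function of the loss on the sphere, for $r$ and for one extra covariate.\\
$D_M$ = deterministic index of the y-linear regressor $M$.

\end{document}
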